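# Optimal Gradient Rollback for Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient rollback predicts the effect of deleting a training triple by subtracting the updates that this triple made to its own embeddings. For stochastic gradient descent, its error is known to lie below a standard stability bound. We ask how accurate rollback can become when the training algorithm may be chosen freely, provided that the model still learns.

We answer this question, up to logarithmic factors, for a planted matrix factorization model with $n$ randomly observed ratings and $p$ parameters per factor. The best possible stability is $\sqrt{p/n}$, and the best possible rollback error is its square, $p/n$. Moreover, a model with prediction error $\varepsilon$ can be trained so that rollback equals retraining *exactly* for all but $p^2/(\varepsilon n)$ triples in expectation, and no learner has fewer exceptions. The number of exceptions therefore falls as the training set grows. The lower bounds hold for every learning algorithm. They rest on an identity that expresses a prediction's correlation with the truth entirely through triples to which rollback assigns zero influence.

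## Introduction

Knowing what a model would predict had one training sample been left out is useful for explaining its predictions and for honoring deletion requests. Retraining gives the answer but is expensive. For matrix factorization, Lawrence, Sztyler, and Niepert (2021) introduced *gradient rollback* (GR), which stores the updates caused by each triple and subtracts them on demand. A triple updates only its own embeddings, so the stored table is small and only adjacent triples are candidates for an explanation.

Their guarantee places the error of GR strictly below an upper bound on the stability of stochastic gradient descent (SGD). Stability is the error one makes by not correcting the model at all. The guarantee leaves open how much can be gained over that trivial option. It also leaves open whether the remaining error is caused by SGD, or whether another training algorithm could make GR exact.

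We treat the training algorithm as a design choice and determine the optimum. Some error is the price of learning itself: every accurate predictor depends on triples that share no entity with the test pair. This price is small, however. A suitably trained model has a rollback error of the order of its squared stability. Alternatively, the error can be confined to a few triples, and all others can be removed exactly, in any combination. We prove matching upper and lower bounds for both statements.

## Matrix Factorization with an Arbitrary Learner

There are $N$ subjects and $N$ objects. Every entity $i$ has an independent latent vector $x_i\sim\mathcal N(0,I_h)$, where $2\le h\le N$. We put $u_i=x_i/\sqrt h$. The true score of a pair is
$$M_{so}=\langle x_s,x_o\rangle/\sqrt h,$$
which has variance one.

A bipartite graph $G$, independent of the latent vectors, lists the observed pairs. We write $s\sim a$ if $(s,a)\in G$. Each $d\in G$ has a rating $y_d=M_d+\xi_d$, with independent noise $\xi_d\sim\mathcal N(0,1)$. We identify $d$ with its (subject, rating, object) triple. Two pairs are *adjacent* if they share an entity.

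A *learner* is any measurable map from a training set and an independent seed to a score matrix $F\in\mathbb R^{N\times N}$. Retraining without $d$, with the same seed and hyperparameters, gives $F^{-d}$. The *influence* of $d$ is $I^d=F-F^{-d}$.

**Definition 1.** An estimate $\hat F^{-d}$ of $F^{-d}$ is *local* if $\hat F^{-d}_{so}=F_{so}$ whenever $(s,o)$ is not adjacent to $d$.

**Example 1.** Let $F_{so}=\langle\mathbf s,\mathbf o\rangle$ for learned embeddings, collected in a parameter vector $w$. Let $\gamma_d$ be the sum of the updates that $d$ made to its two embeddings. GR evaluates the model at $w-\gamma_d$. This estimate is local for every optimizer.

**Definition 2.** For a learner and a local estimate, let
$$
\begin{aligned}
\mathrm{Risk}&=N^{-2}\,\mathbb E\|F-M\|_F^2,\\
\mathrm{Stab}^2&=N^{-2}\,\mathbb E\sum_{d\in G}\|F-F^{-d}\|_F^2,\\
\mathrm{Err}^2&=N^{-2}\,\mathbb E\sum_{d\in G}\|\hat F^{-d}-F^{-d}\|_F^2,\\
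\mathrm{Miss}_\delta&=\mathbb E\,\#\{d\in G:\ \max_{s,o}|\hat F^{-d}_{so}-F^{-d}_{so}|>\delta\}.
\end{aligned}
$$

The zero predictor has risk one. Stab is a mean-square notion of stability, and it equals Err when no correction is made.

Our lower bounds hold for every fixed graph with a given maximum degree. Our upper bounds use the *random design*, in which each pair is observed independently with probability $\pi=\Delta/N$. There we write $n=N\Delta$ and $p=Nh$.

Throughout, $\ell=\log N$, and $N$ exceeds an absolute constant. The letter $C$ denotes sufficiently large absolute constants. We write $A\lesssim B$ for $A\le\ell^CB$, and $\tilde\Theta$ for equality up to such factors. All proofs are in the appendix.

## Optimal Gradient Rollback

We consider two ways of making GR as faithful as possible at a prescribed risk:

1. minimizing its total error; and
2. minimizing the number of triples that it gets wrong.

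### Smallest Approximation Error

> *No accurate learner has stability of smaller order than $\sqrt{p/n}$, or rollback error of smaller order than $p/n$. One learner attains both, up to logarithms.*

Suppose that we rotate the latent vector of a subject together with those of all objects it has rated. Its own ratings stay the same, but its unobserved scores change. A learner can notice this only through the ratings that *other* subjects gave to those objects. The next lemma makes this observation exact. Let
$$\Pi_s=\|u_s\|^2I-u_su_s^\top,\qquad\text{so that }\Pi_sx_s=0.$$

**Lemma 1.** Fix $G$ and a pair $(s,o)\notin G$. For every learner,
$$
\begin{aligned}
(h-1)\,\mathbb E[F_{so}M_{so}]
&=\sum_{a\sim s}\mathbb E\big[I^{(s,a)}_{so}\,\xi_{sa}\langle\Pi_sx_o,x_a\rangle\big]\\
&=\sum_{a\sim s}\ \sum_{b\sim a,\ b\ne s}\mathbb E\big[I^{(b,a)}_{so}\,\xi_{sa}\xi_{ba}\langle\Pi_sx_o,u_b\rangle\big].
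\end{aligned}
$$
Each formula holds whenever $F_{so}$ and the influences in that formula are square integrable.

No triple $(b,a)$ in the second line is adjacent to $(s,o)$. Hence, if GR were always exact, the predictions on unobserved pairs would be uncorrelated with the truth. Quantitatively, we obtain the following.

**Theorem 1.** Let $G$ have maximum degree at most $\Delta\le N/2$. Every learner with $\mathrm{Risk}\le1/4$ and every local estimate satisfy
$$\mathrm{Stab}\ge\frac1{16}\sqrt{\frac h\Delta},\qquad \mathrm{Err}\ge\frac1{16}\,\frac h\Delta.$$

### Fewest Missed Triples

> *At risk $\varepsilon$, rollback must be wrong for about $p^2/(\varepsilon n)$ triples. It can be exact for all the others.*

The following picture explains the rate. A subject can locate itself from about $h/\varepsilon$ ratings of objects whose positions are known to the rest of the model. Each object serves $\Delta$ subjects, so about $Nh/(\varepsilon\Delta)$ such objects are needed. Each of them costs about $h$ triples with non-adjacent influence.

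A learner need not be organized in this way. It may round its output, or choose the important objects after seeing the data. The next theorem covers all such strategies.

**Theorem 2.** Let $G$ have maximum degree at most $\Delta\le N/2$, and let $h/\Delta\le\varepsilon\le1/4$. Every learner with $\mathrm{Risk}\le\varepsilon$ and every local estimate satisfy
$$\mathrm{Miss}_\delta\ \ge\ \frac{Nh^2}{\varepsilon\Delta\,\ell^C}\qquad\text{for all }0\le\delta\le\frac{h}{\Delta^2\ell^C}.$$

In DistMult, ComplEx and RESCAL, GR also rolls back a relation embedding, and this changes non-adjacent scores. With one relation type, these models have the form $F_{so}=\langle\mathbf s,\vartheta_o\rangle$, where $\vartheta_o$ combines the relation and the object. On sparse graphs, the shared parameters do not help.

Call $d=(b,a)$ *reversible* if a single invertible linear map sends the embedding of every subject other than $b$ to its retrained value. No condition is placed on object or relation parameters. Any triple for which GR reproduces the retrained parameters is reversible.

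**Theorem 3.** In the setting of Theorem 2, suppose that the learner outputs scores $F_{so}=\langle\mathbf s,\vartheta_o\rangle$ with $\mathbf s\in\mathbb R^k$ and $k\Delta^2\le N/(4\ell^2)$. Then the expected number of triples that are not reversible is at least $Nh^2/(\varepsilon\Delta\ell^C)$.

### A Learner That Attains the Bounds

*Anchored training* is designed for the random design. It has two hyperparameters, $m\le N$ and $q\le\pi/4$, and three steps.

**Splitting.** Put $q_1=q_2=q$, and define $q_0\ge\pi/2$ by $(1-q_0)(1-q)^2=1-\pi$. For every pair $d$, the seed independently provides:

- a set $J_d\subseteq\{0,1,2\}$, distributed as the successes of three independent coins with biases $q_0,q_1,q_2$, conditioned on being nonempty;
- a vector $\zeta_d\sim\mathcal N(0,3I_3-\mathbf 1\mathbf 1^\top)$.

Define
$$(Y_j)_d=\mathbf 1\{d\in G,\ j\in J_d\}\,(y_d+\zeta_{d,j})/q_j.$$
The three indicators are independent with means $q_j$, and the three variables $\xi_d+\zeta_{d,j}$ are independent $\mathcal N(0,3)$. Thus, given the latent vectors, all entries of $Y_0,Y_1,Y_2$ are independent, and each matrix has mean $M$.

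**Anchoring.** The seed picks uniformly random sets $L$ and $L'$ of $m$ subjects and $m$ objects. From now on, $Y_1$ and $Y_2$ denote their $L\times L'$ blocks. The triples used in these two blocks form the *core*.

Let $U,V\in\mathbb R^{m\times h}$ hold the top left and right singular vectors of $Y_1$, with rows $U_b$ and $V_a$. Put $S=U^\top Y_2V$ and $\sigma=m/(4\sqrt h)$. Set $R=S^{-1}$ if $\sigma_{\min}(S)\ge\sigma/2$, and $R=0$ otherwise. The anchors are $\bar{\mathbf b}=U_b$ for $b\in L$ and $\bar{\mathbf a}=R^\top V_a$ for $a\in L'$. All other anchors are zero.

**Descent.** Freeze the anchors and initialize the embeddings at zero. Run one epoch of SGD with step size one, using for $d=(b,a)$ the loss
$$-(Y_0)_d\big(\langle\mathbf b,\bar{\mathbf a}\rangle+\langle\bar{\mathbf b},\mathbf a\rangle\big).$$
The resulting scores $\langle\mathbf s,\mathbf o\rangle$ are
$$F=(Y_0)_{\cdot L'}\,VRU^\top(Y_0)_{L\cdot}.\tag{1}$$

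We apply unmodified GR to this epoch. Retraining repeats all three steps.

**Theorem 4.** In the random design, let $\ell^Ch/\Delta\le\varepsilon\le1/4$.

(a) For one choice of $(m,q)$, anchored training has $\mathrm{Risk}\le\varepsilon$ and a core of expected size $\lesssim Nh^2/(\varepsilon\Delta)$. For every set $\mathcal S$ of non-core triples, $w-\sum_{d\in\mathcal S}\gamma_d$ equals the parameters retrained without $\mathcal S$.

(b) For $m=N$ and $q=\pi/4$,
$$\mathrm{Risk}\lesssim h/\Delta,\qquad\mathrm{Stab}\lesssim\sqrt{h/\Delta},\qquad\mathrm{Err}\lesssim h/\Delta.$$

**Corollary 1.** In the random design, let $\Delta\le N/4$ and $\ell^Cp/n\le\varepsilon\le1/8$. Over all learners with risk at most $\varepsilon$ and all local estimates,
$$\inf\mathrm{Stab}=\tilde\Theta\Big(\sqrt{\frac pn}\Big),\qquad\inf\mathrm{Err}=\tilde\Theta\Big(\frac pn\Big),\qquad\inf\mathrm{Miss}_0=\tilde\Theta\Big(\frac{p^2}{\varepsilon n}\Big).$$
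Anchored training with GR attains each rate.

For comparison, keeping about $p/\varepsilon$ triples and discarding the rest also limits the number of misses. The optimum is smaller than $p/\varepsilon$ by the factor $p/n$.

The tolerance in Theorem 2 also has the right dependence on $\Delta$. Clip the scores and rollback estimates of Theorem 4(a) to $[-\ell^2,\ell^2]$ and average them over the seed. By convexity, the risk is at most $\varepsilon+o(1)$. A given triple lies in the core with probability $\lesssim h^2/(\varepsilon\Delta^2)$, so every entry of its averaged estimate has error $\lesssim h^2/(\varepsilon\Delta^2)$.

## Related Work

The closest work is Lawrence, Sztyler, and Niepert (2021), whose analysis builds on Hardt, Recht, and Singer (2016). Criage (Pezeshkpour, Tian, and Singh 2019) also restricts explanations to adjacent triples. Other influence estimators use curvature or the training trajectory (Koh and Liang 2017; Hara, Nitanda, and Maehara 2019), and Deng et al. (2026) and Tong et al. (2026) analyze the errors of such methods. These analyses concern particular estimators and training procedures. We know of no earlier bound on local influence estimation that holds for all learners.

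Exact deletion by subtracting summands goes back to Cao and Yang (2015). Ullah et al. (2021) give upper and lower bounds on the tradeoff between accuracy and retraining frequency in convex problems. Their notion of stability constrains the whole output. Ours leaves the deleted triple's row and column unconstrained, as GR requires. Radić, Singhal, and Sanyal (2026) study a different resource, the information that must be stored for unlearning. A shared component followed by local computation also appears in jointly private matrix completion (Jain, Thakkar, and Thakurta 2018).

The first line of Lemma 1 is a fingerprinting identity in the sense of Bun, Ullman, and Vadhan (2014) and the score attack of Cai, Wang, and Zhang (2023). Using a continuous symmetry to limit estimation on a graph is an idea from statistical physics, applied to synchronization by Abbe et al. (2018). We add a second integration by parts, which moves the whole fingerprint onto non-adjacent triples, and a truncation argument that turns it into a sharp count.

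Formula (1) is a generalized Nyström approximation (Nakatsukasa 2020) with spectral test matrices. Splitting the observed entries is standard in matrix completion, and splitting Gaussian noise is known as data fission (Leiner et al., arXiv:2112.11079). Our contribution here is to show that these ingredients give optimal rollback.

## Conclusion

We determined how well gradient rollback can imitate retraining when the training algorithm is chosen for that purpose. Up to logarithms, the optimal error is the square of the optimal stability. At constant risk, the optimal fraction of missed triples is $(p/n)^2$.

The results concern a Gaussian planted model with one relation type, and we have not optimized the logarithms or run experiments. The lower bounds apply to ordinary SGD, whereas the upper bounds use anchored training. Matching bounds for graphs with many relation types remain open.

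## Broader Impact

Exact removal by subtraction could make deletion requests cheaper to honor. The lower bounds also carry a warning. In our model, editing only the embeddings named in a request cannot reproduce retraining for every request, whichever accurate learner is used.

## Appendix: Lemmas and Proofs

Let $X,X'\in\mathbb R^{N\times h}$ hold the latent vectors of subjects and objects. An unmarked matrix norm is the operator norm.

A quantity is *negligible* if it is eventually smaller than every fixed power of $1/N$. A variable is *tame* if its $L^2$ norm is at most $N^C$. By Cauchy–Schwarz, an event of negligible probability contributes negligibly to the expectation of a tame variable.

We use three published results.

- **Gaussian matrices** (Davidson and Szarek 2001). For $m\ge h$, all singular values of an $m\times h$ standard Gaussian matrix lie within $\sqrt h+t$ of $\sqrt m$, except with probability $2e^{-t^2/2}$.
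- **Matrix Bernstein** (Tropp 2012). Suppose a matrix of size at most $N\times N$ has independent centered entries bounded by $B$, and the variances in each row and column sum to at most $\nu$. Its norm exceeds $t$ with probability at most $2N\exp(-t^2/(2\nu+2Bt/3))$. This is negligible for $t=\ell^2(\sqrt\nu+B)$. We apply it after truncating Gaussian noise at $\ell$, which changes probabilities and means negligibly.
- **Wedin's theorem** (Wedin 1972). Let $U,V$ hold the top $h$ singular vectors of a square matrix $A$, and suppose $\sigma_h(A)-\sigma_{h+1}(A-H)\ge g>0$. The top singular subspaces of $A-H$ have orthonormal bases $\tilde U,\tilde V$ with
$$\|\tilde U-U\|_F+\|\tilde V-V\|_F\le C(\|HV\|_F+\|H^\top U\|_F)/g.$$

### The influence identity

Derivatives in a latent vector are always taken with the *ratings*, the seed and the other latent vectors held fixed. Thus the learner's output is constant, and $\nabla_{x_i}\xi_{ij}=-u_j$ for $j\sim i$. No smoothness of the learner is needed.

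**Lemma 2.** Fix $G$ and an entity $i$. Let $\Phi\in\mathbb R^h$ be smooth in $x_i$, with $\Phi$ and its derivative of polynomial growth in $x_i$. Whenever the terms are integrable,
$$\mathbb E\langle\Phi,x_i\rangle=\mathbb E\operatorname{div}_{x_i}\Phi+\sum_{j\sim i}\mathbb E\,\xi_{ij}\langle\Phi,u_j\rangle.\tag{2}$$
In particular, if $v\in\mathbb R^h$ does not depend on $x_s$, then
$$\sum_{a\sim s}\mathbb E\,\xi_{sa}\langle\Pi_sv,x_a\rangle=\frac{h-1}{\sqrt h}\,\mathbb E\langle x_s,v\rangle.\tag{3}$$

*Proof.* Given the variables held fixed, $x_i$ is Gaussian, and its log density has gradient $-x_i+\sum_{j\sim i}\xi_{ij}u_j$. Integration by parts gives (2). For (3), take $\Phi=\Pi_sv$. This field is orthogonal to $x_s$ and has divergence $-\frac{h-1}h\langle x_s,v\rangle$. ∎

**Proof of Lemma 1.** Equation (3) with $v=F_{so}x_o$ gives
$$(h-1)\mathbb E[F_{so}M_{so}]=\sum_{a\sim s}\mathbb E\big[F_{so}\xi_{sa}\langle\Pi_sx_o,x_a\rangle\big].$$
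For each $a\sim s$, apply (2) at $a$ to $\Phi=F_{so}\xi_{sa}\Pi_sx_o$. Since $o\ne a$, the divergence is $-F_{so}\langle\Pi_sx_o,u_s\rangle=0$. The term $j=s$ vanishes for the same reason. Hence
$$\mathbb E\big[F_{so}\xi_{sa}\langle\Pi_sx_o,x_a\rangle\big]=\sum_{b\sim a,\ b\ne s}\mathbb E\big[F_{so}\xi_{sa}\xi_{ba}\langle\Pi_sx_o,u_b\rangle\big].$$
The centered variable $\xi_d$ is jointly independent of $F^{-d}$, the latent vectors and all other noise variables. We may therefore subtract $F^{-(s,a)}_{so}$ from $F_{so}$ in the first sum, and $F^{-(b,a)}_{so}$ in the second. ∎

**Proof of Theorem 1.** Put $\rho_{so}=\mathbb E[F_{so}M_{so}]$. We have $2\rho_{so}\ge1-\mathbb E(F_{so}-M_{so})^2$, and at least $N^2/2$ pairs are unobserved. Therefore
$$\sum_{(s,o)\notin G}\rho_{so}\ge N^2/8,\qquad\text{and so}\qquad\sum_{(s,o)\notin G}\rho_{so}^2\ge N^2/64.$$
The first line of Lemma 1 has at most $\Delta$ terms. Each weight multiplying an influence has second moment
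$$\mathbb E\operatorname{tr}\Pi_s^2=(h-1)(1+2/h)\le2(h-1).$$
The second line has at most $\Delta^2$ terms, whose weights have second moment at most $2(h-1)/h$. Cauchy–Schwarz and $h-1\ge h/2$ give
$$\sum_{d}\mathbb E(I^d_{so})^2\ge\frac{h\rho_{so}^2}{4\Delta},\qquad\sum_{d\text{ not adjacent to }(s,o)}\mathbb E(I^d_{so})^2\ge\frac{h^2\rho_{so}^2}{4\Delta^2}.$$
Each bound is trivial if one of its influences is not square integrable. For non-adjacent $d$, the error of a local estimate equals $I^d_{so}$. Summing over $(s,o)\notin G$ proves the theorem. ∎

### Counting missed triples

Fix a graph of maximum degree at most $\Delta\le N$.

**Lemma 3.** The following hold on an event $\mathcal G$ whose complement has negligible probability.

1. Every $|\xi_d|$ and $\|u_i\|$ is at most $\ell$, and every $|M_{so}|$ is at most $\ell^2$. The singular values of $X'$ lie within $\sqrt h+\ell$ of $\sqrt N$.
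2. The two matrices with entries $\xi_d$ and $\xi_d^2-1$ on $G$, and zero elsewhere, have norm $\lesssim\sqrt\Delta$.
3. For all real weights $\alpha$ on the subjects, $\|\sum_b\alpha_bu_b\|\le\ell(\|\alpha\|_2+\|\alpha\|_1/\sqrt h)$.

*Proof.* Item 1 follows from Gaussian tails and the Gaussian matrix bound. Item 2 follows from matrix Bernstein.

For item 3, every $h$ of the vectors $u_b$ form a matrix of norm at most $\ell$, except with probability $2N^he^{-h(\ell-2)^2/2}$. As is usual in compressed sensing, sort the weights by decreasing magnitude and cut them into blocks of size $h$. The first block has 2-norm at most $\|\alpha\|_2$. Each later block has 2-norm at most $h^{-1/2}$ times the 1-norm of its predecessor. Sum over the blocks. ∎

The next lemma is the main step. In it, $v_s$ should be read as the estimate of $x_s$ implicit in the trained model.

**Lemma 4.** Let $h/\Delta\le\varepsilon\le1$. For each subject $s$, let $v_s\in\mathbb R^h$ be a function of the ratings, the seed, and the latent vectors other than $x_s$ and $(x_a)_{a\sim s}$. Assume that $\|v_s\|\le N(\|X\|_F+\|X'\|_F)$ and
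$$\sum_s\mathbb E\langle x_s,v_s\rangle\ge\frac{Nh}5,\qquad\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_s\|\Pi_sv_s\|^2\Big]\le\ell^5\varepsilon Nh.\tag{4}$$
For $d=(b,a)\in G$ and each $s\sim a$ with $s\ne b$, let $v_s^{-d}$ be a function of the latent vectors, the seed, and the ratings other than $y_d$. Let $\mathcal B$ be the set of triples $d$ for which $\|v_s-v_s^{-d}\|>\theta$ for some such $s$. If $0\le\theta\le h^{3/2}/(\Delta^2\ell^C)$, then
$$K:=\mathbb E|\mathcal B|\ge\frac{Nh^2}{\varepsilon\Delta\ell^C}.$$

*Proof.* Define
$$\psi_s=\Pi_sv_s,\qquad Z_a=\sum_{s\sim a}\xi_{sa}\psi_s,\qquad W_a=\sum_{s\sim a}(\xi_{sa}^2-1)\psi_su_s^\top,$$
and put $E=\varepsilon Nh\Delta$. All variables whose expectations we take are tame, so we may use Lemma 3 inside expectations. By (4) and items 1 and 2,
$$\mathbb E\sum_a\big(\|Z_a\|^2+\|W_a\|_F^2\big)+\Delta\,\mathbb E\sum_s\|\psi_s\|^2\lesssim E.\tag{5}$$

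Let $\Lambda=\varepsilon\Delta\ell^c$, with the constant $c$ chosen at the end. The exponents hidden in $\lesssim$ below do not depend on $c$. We use the smooth truncation
$$T(z)=\kappa(z)z,\qquad\kappa(z)=(1+\|z\|^2/\Lambda^2)^{-1/2}.$$
Direct calculation gives
$$\|T(z)\|\le\min(\|z\|,\Lambda),\qquad\|z-T(z)\|\le\frac{\|z\|^2}\Lambda,\qquad DT=\kappa\Big(I-\frac{TT^\top}{\Lambda^2}\Big).$$
The map $T$ is 1-Lipschitz, and its second derivative has norm at most $C/\Lambda$. Write $T_a=T(Z_a)$.

*Step 1: the fingerprint survives truncation.* By (3) and (4), $\sum_a\mathbb E\langle Z_a,x_a\rangle\ge Nh^{3/2}/10$. By (5), replacing $Z_a$ with $T_a$ changes this sum by $\lesssim\sqrt hE/\Lambda$.

*Step 2: integration by parts at the objects.* For $d=(b,a)\in G$, put
$$t_d=\langle T_a,u_b\rangle,\qquad g_d=\langle DT(Z_a)\psi_b,u_b\rangle,\qquad r_d=t_d-\xi_dg_d.$$
The vectors $\psi_s$ with $s\sim a$ do not depend on $x_a$, so $\operatorname{div}_{x_a}T_a=-\sum_{b\sim a}g_{ba}$. Equation (2) gives
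$$\sum_a\mathbb E\langle T_a,x_a\rangle=\sum_d\mathbb E[\xi_dr_d]+\sum_d\mathbb E[(\xi_d^2-1)g_d].\tag{6}$$
Since $\psi_b\perp u_b$,
$$g_d=-\kappa(Z_a)\langle T_a,\psi_b\rangle\,t_d/\Lambda^2.\tag{7}$$
Consequently,
$$\Big|\sum_{b\sim a}(\xi_{ba}^2-1)g_{ba}\Big|\le\frac{|T_a^\top W_aT_a|}{\Lambda^2}\le\frac{\|Z_a\|\|W_a\|_F}\Lambda.$$
By (5), the last sum in (6) is $\lesssim E/\Lambda$ in absolute value.

*Step 3: triples outside $\mathcal B$ contribute little.* For $d=(b,a)$, let
$$Z_a^{-d}=\sum_{s\sim a,\ s\ne b}\xi_{sa}\Pi_sv_s^{-d},\qquad\bar r_d=\langle T(Z_a^{-d}),u_b\rangle.$$
If $d\notin\mathcal B$, then $\|Z_a-\xi_d\psi_b-Z_a^{-d}\|\le\theta\sum_{s\sim a}|\xi_{sa}|\|u_s\|^2$. Expand $T(Z_a-\xi_d\psi_b)$ around $Z_a$ and use the Lipschitz bound. For $d\notin\mathcal B$, this gives
$$|r_d-\bar r_d|\le e_d:=\|u_b\|\Big(\frac{C\xi_d^2\|\psi_b\|^2}\Lambda+\theta\sum_{s\sim a}|\xi_{sa}|\|u_s\|^2\Big).$$
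By (5), $\sum_d\mathbb Ee_d\lesssim E/\Lambda+N\Delta^2\theta$.

Now replace $\xi_d$ by an independent copy, keeping the latent vectors, the seed and the other noise variables fixed. Mark the resulting quantities with primes. The variable $\bar r_d$ does not change, so
$$|r_d-r_d'|\le e_d+e_d'+(|r_d|+|r_d'|)(\mathbf 1_{d\in\mathcal B}+\mathbf 1_{d\in\mathcal B'}).$$
Let $\mathcal F_d$ be generated by the variables kept fixed, and put
$$\alpha_d=\mathbf 1_{d\in\mathcal B}+\Pr(d\in\mathcal B\mid\mathcal F_d).$$
Then $0\le\alpha_d\le2$ and $\mathbb E\sum_d\alpha_d=2K$. The two copies are conditionally independent and exchangeable, which gives
$$\mathbb E|r_d-r_d'|\le2\mathbb Ee_d+2\mathbb E[\alpha_d|r_d|].$$
Since $\mathbb E[\xi_dr_d']=0$, we have $|\mathbb E[\xi_dr_d]|\le\ell\,\mathbb E|r_d-r_d'|$ up to a negligible term.

*Step 4: the remaining triples.* On $\mathcal G$, equation (7) gives
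$$|g_d|\le\|\psi_b\||t_d|/\Lambda\le|t_d|+\ell\|\psi_b\|^2/\Lambda.$$
The last inequality is clear if $\|\psi_b\|\le\Lambda$, and otherwise follows from $|t_d|\le\ell\Lambda$. Hence $|r_d|\lesssim|t_d|+\|\psi_b\|^2/\Lambda$ on $\mathcal G$.

Put $k_a=\sum_{b\sim a}\alpha_{ba}$. Item 3 of Lemma 3, applied to the weights $\alpha_{ba}\operatorname{sign}(t_{ba})$, gives
$$\sum_{b\sim a}\alpha_{ba}|t_{ba}|\le\ell\|T_a\|\Big(\sqrt{2k_a}+\frac{k_a}{\sqrt h}\Big)\lesssim\|Z_a\|\sqrt{k_a}+\frac{\Lambda k_a}{\sqrt h}.$$
By Cauchy–Schwarz and (5),
$$\sum_d\mathbb E[\alpha_d|r_d|]\lesssim\sqrt{EK}+\frac{\Lambda K}{\sqrt h}+\frac E\Lambda.$$

Combining the four steps, for an absolute constant $C_1$,
$$Nh^{3/2}\le\ell^{C_1}\Big(\ell^{-c}Nh^{3/2}+N\Delta^2\theta+\sqrt{\varepsilon Nh\Delta K}+\frac{\ell^c\varepsilon\Delta K}{\sqrt h}\Big).$$
Choose $c=C_1+1$, and take the constant in the bound on $\theta$ at least as large. The first two terms then contribute at most half of the left side. One of the last two therefore contributes at least a quarter. In either case, $K\ge Nh^2/(\varepsilon\Delta\ell^C)$. ∎

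**Proof of Theorem 2.** Let $\bar F$ be $F$ clipped entrywise to $[-\ell^2,\ell^2]$. On $\mathcal G$, clipping moves no entry away from $M$. Let $N_s\ge N/2$ be the number of objects that $s$ has not rated, and define
$$v_s=\frac{\sqrt h}{N_s}\sum_{o\not\sim s}\bar F_{so}x_o.$$
Define $v_s^{-d}$ in the same way from $F^{-d}$. The dependence and size conditions of Lemma 4 hold. For the first part of (4),
$$\sum_s\mathbb E\langle x_s,v_s\rangle=\sum_s\frac h{N_s}\sum_{o\not\sim s}\mathbb E[\bar F_{so}M_{so}]\ge\frac{Nh}2(1-2\varepsilon)-o(1)\ge\frac{Nh}5.$$

For the second part, put $\Sigma_s=N_s^{-1}\sum_{o\not\sim s}x_ox_o^\top$. Then
$$v_s-x_s=(\Sigma_s-I)x_s+\frac{\sqrt h}{N_s}\sum_{o\not\sim s}(\bar F_{so}-M_{so})x_o.$$
The first term has second moment $h(h+1)/N_s\le3h\varepsilon$. On $\mathcal G$ we have $\|X'\|\le3\sqrt N$, so the second term has squared norm at most $\frac{36h}N\sum_o(F_{so}-M_{so})^2$. Also, $\|\Pi_sv_s\|\le\ell^2\|v_s-x_s\|$ on $\mathcal G$. This proves (4).

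Suppose that the estimate for $d=(b,a)$ has entrywise error at most $\delta$. If $s\sim a$, $s\ne b$ and $o\not\sim s$, then $(s,o)$ is not adjacent to $d$, so $|I^d_{so}|\le\delta$. On $\mathcal G$, it follows that $\|v_s-v_s^{-d}\|\le5\sqrt h\,\delta$. With $\theta=5\sqrt h\,\delta$, every triple in $\mathcal B$ is thus missed on $\mathcal G$. Lemma 4 completes the proof. ∎

**Proof of Theorem 3.** Each subject shares a rated object with fewer than $\Delta^2$ other subjects. Greedy coloring therefore splits the subjects into at most $\Delta^2$ classes, within which no two subjects share a rated object.

Let $P$ be block diagonal over these classes. Each block is the orthogonal projection onto the column space of the matrix whose rows are the embeddings in that class. Then $PF=F$ and $\operatorname{tr}P\le k\Delta^2$. Define
$$v_s=\sum_{s'\ne s}P_{ss'}x_{s'},$$
and define $v_s^{-d}$ from the retrained embeddings, using the same classes. The dependence and size conditions of Lemma 4 hold.

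Since $h\le\Delta\le\sqrt N$, we have $\sigma_{\min}(X')^2\ge N/2$ on $\mathcal G$. From $(I-P)XX'^\top/\sqrt h=(I-P)(M-F)$ we obtain, on $\mathcal G$,
$$\|(I-P)X\|_F^2\le\frac{2h}N\|F-M\|_F^2.$$
Because $\Pi_sv_s=\Pi_s((PX)_s-x_s)$, this gives the second part of (4). For the first part,
$$\sum_s\langle x_s,v_s\rangle=\|X\|_F^2-\|(I-P)X\|_F^2-\sum_sP_{ss}\|x_s\|^2.$$
Its expectation is at least $Nh-2\varepsilon Nh-\ell^2hk\Delta^2-o(1)\ge Nh/5$.

If $d=(b,a)$, $s\sim a$ and $s\ne b$, then $b$ is not in the class of $s$. If $d$ is reversible, retraining preserves that class's column space, so $v_s^{-d}=v_s$. Apply Lemma 4 with $\theta=0$. ∎

### Analysis of anchored training

We condition on $L$ and $L'$, and assume $mq\ge h\ell^c$ for a large constant $c$. Put $\tau=\ell^5\sqrt{m/q}$, so that $\tau\le\sigma/\ell$. The following hold on an event $\mathcal H$ whose complement has negligible probability:

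- Every $|M_{so}|$ is at most $\ell^2$, and $\|X\|,\|X'\|\le2\sqrt N$.
- The singular values of $X_L$ and $X'_{L'}$ lie in $[\sqrt m/2,2\sqrt m]$. Hence the $h$ nonzero singular values of $M_{LL'}$ lie in $[\sigma,16\sigma]$.
- $\|Y_0-M\|\le\ell^5\sqrt{N/\pi}$, and $\|Y_j-M_{LL'}\|\le\tau$ for $j=1,2$.

The first two items follow from the Gaussian bounds. Given latent vectors that satisfy them, each entry of $Y_j$ has second moment at most $(\ell^4+3)/q_j$, and matrix Bernstein gives the third. We always have $\|R\|\le2/\sigma$, also after retraining. All errors below are therefore tame, and it suffices to bound them on $\mathcal H$.

**Lemma 5.** Anchored training has $\mathrm{Risk}\lesssim h/(\pi m)$, with a hidden exponent that does not depend on $c$.

*Proof.* Write $F=ARB^\top$, where $A=(Y_0)_{\cdot L'}V$ and $B=(Y_0)_{L\cdot}^\top U$. Let $A_*,B_*,S_*$ be $A,B,S$ with $Y_0$ and $Y_2$ replaced by the corresponding blocks of $M$.

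On $\mathcal H$, we have $\sigma_{\min}(U^\top Y_1V)\ge\sigma-\tau$. Thus $S$ and $S_*$ have smallest singular value at least $\sigma-3\tau\ge\sigma/2$, and $R=S^{-1}$. Since $M$ has rank $h$ and $S_*$ is invertible, $M=A_*S_*^{-1}B_*^\top$. Therefore
$$F-M=(A-A_*)RB^\top+A_*R(B-B_*)^\top+A_*R(S_*-S)S_*^{-1}B_*^\top.$$
On $\mathcal H$, the matrices $A_*,B_*,B$ have norm $\lesssim\sqrt{Nm/h}$, where for $B$ we use $\pi m\ge h$. The matrices $R$ and $S_*^{-1}$ have norm at most $8\sqrt h/m$.

Condition on $Y_1$ and on latent vectors as above. The entries of $Y_0$ and $Y_2$ are independent and unbiased, and $\|U\|_F^2=\|V\|_F^2=h$. Hence
$$\mathbb E\|A-A_*\|_F^2+\mathbb E\|B-B_*\|_F^2\lesssim\frac{Nh}\pi,\qquad\mathbb E\|S-S_*\|_F^2\lesssim\frac{h^2}q.$$
It follows that $\mathrm{Risk}\lesssim h/(\pi m)+h^2/(qm^2)\le2h/(\pi m)$. ∎

**Proof of Theorem 4(a).** Take
$$m=\lceil h\ell^c/(\varepsilon\pi)\rceil\le N,\qquad q=h\ell^c/m\le\pi/4.$$
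For large $c$, Lemma 5 gives $\mathrm{Risk}\le\varepsilon$. The expected size of the core is at most $2qm^2\lesssim Nh^2/(\varepsilon\Delta)$.

Deleting non-core triples leaves the anchors unchanged. The loss is linear in the embeddings, so the update of every remaining triple is unchanged as well. Rollback is therefore exact. ∎

**Proof of Theorem 4(b).** The risk bound is Lemma 5. Work on $\mathcal H$. All three matrices $Y_j$ are now within $\tau$ of $M$, and $\tau^2\lesssim N^2/\Delta$. Their rows and columns have norm at most $\tau+\ell^2\sqrt N\le2\tau$. Consequently,
$$\sum_{(b,a)}(Y_j)_{ba}^2\big(\|U_b\|^2+\|V_a\|^2\big)\le8h\tau^2.\tag{8}$$

Deleting $d=(b,a)$ sets entry $d$ of each $Y_j$ to zero. The resulting matrices $Y_j^{-d}$ are within $3\tau$ of $M$. Formula (1) does not depend on the orthonormal bases chosen for the two singular subspaces. By Wedin's theorem, with gap at least $\sigma-4\tau$, we may choose the retrained bases so that
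$$\eta_d:=\|U^{-d}-U\|_F+\|V^{-d}-V\|_F\le\frac C\sigma|(Y_1)_d|\big(\|U_b\|+\|V_a\|\big).$$
In particular, $\eta_d=O(1/\ell)$, and (8) gives $\sum_d\eta_d^2\le Ch\tau^2/\sigma^2$.

Put $Y=Y_0^{-d}$. Let $(U_t,V_t,Q_t)$ move linearly from $(U,V,Y_2)$ to $(U^{-d},V^{-d},Y_2^{-d})$ as $t$ runs over $[0,1]$. Both $S_t=U_t^\top Q_tV_t$ and $U_t^\top MV_t$ stay within $O(\sigma/\ell)$ of $U^\top Y_1V$. Their inverses thus have norm at most $2/\sigma$, and the threshold in the definition of $R$ is met in both runs. The path
$$F_t=YV_tS_t^{-1}U_t^\top Y$$
leads from the rolled-back scores $\hat F^{-d}$ to the retrained scores $F^{-d}$. Its derivative is
$$
\begin{aligned}
\dot F_t={}&(Y-YV_tS_t^{-1}U_t^\top Q_t)\,\dot V_tS_t^{-1}U_t^\top Y\\
&+YV_tS_t^{-1}\dot U_t^\top\,(Y-Q_tV_tS_t^{-1}U_t^\top Y)\\
&-YV_tS_t^{-1}\,U_t^\top\dot Q_tV_t\,S_t^{-1}U_t^\top Y.
\end{aligned}
$$
Because $M$ has rank $h$, both expressions in parentheses vanish if $Y$ and $Q_t$ are replaced by $M$, including inside $S_t$. The matrices $Y,Q_t,M$ have norm $O(\sigma)$ and differ by $O(\tau)$, and the inverses have norm $O(1/\sigma)$. Both parentheses therefore have norm $O(\tau)$.

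The matrix $\dot Q_t$ is supported on entry $d$, where it has size $|(Y_2)_d|\le2\tau$. Hence
$$\|U_t^\top\dot Q_tV_t\|_F\le|(Y_2)_d|\|U_b\|\|V_a\|+C\tau\eta_d.$$
Integrating over $t$ gives
$$\|\hat F^{-d}-F^{-d}\|_F\le C\big(\tau\eta_d+|(Y_2)_d|\|U_b\|\|V_a\|\big).$$

We square and sum over $d$. The first term contributes at most $Ch\tau^4/\sigma^2\lesssim N^2h^2/\Delta^2$. Given the latent vectors, $Y_2$ is independent of $(U,V)$. The second term thus contributes in expectation $\lesssim h^2/q\le4N^2h^2/\Delta^2$. This proves $\mathrm{Err}\lesssim h/\Delta$.

Finally, (1) gives $\|F-\hat F^{-d}\|_F\le C|(Y_0)_d|(\|U_b\|+\|V_a\|)$. By (8), the squares sum to $\lesssim N^2h/\Delta$. Together with the bound on Err, this yields $\mathrm{Stab}\lesssim\sqrt{h/\Delta}$. ∎

**Proof of Corollary 1.** Theorem 4 gives the upper bounds. For the lower bounds, a Chernoff bound shows that the maximum degree exceeds $2\Delta$ with negligible probability. By Markov's inequality, the risk conditional on $G$ is at most $2\varepsilon$ with probability at least $1/2$. With probability at least $1/3$, Theorems 1 and 2 therefore apply to $G$ with parameters $2\Delta$ and $2\varepsilon$. Taking expectations over $G$ completes the proof. ∎
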